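# The price of concise models in learning from discriminative feature feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree with $m$ leaves can be learned from discriminative feature feedback with $m^2$ mistakes, using a decision list with $m^2$ literals. Dasgupta, Dey, Roberts and Sabato asked whether such guarantees are possible with a more concise model. We answer this question for deterministic learners whose model must be concise in every round.

We consider two labels, $n\ge m^3$ Boolean features, and a teacher who fixes a separating feature for each pair of differently labeled leaves. If the list is limited to $S$ literals, where $4m\log m\le S\le m^2/400$, then the optimal mistake bound is $n^{\Theta(m/\sqrt S)}$. A polynomial mistake bound therefore requires lists of quadratic size, although our hard targets have lists of linear size. In contrast, if the teacher always names the first test on which two instances differ, then trees with $m$ leaves and $O(m^4\log n)$ mistakes suffice. The lower bounds are unconditional. The upper bounds do not restrict running time.

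## 1 Introduction

One reason to teach a machine with explanations is to obtain a classifier that people can read. A teacher who points to relevant features supplies a vocabulary, and we might hope that the learner will use it to state a rule about as short as the teacher's own.

Dasgupta, Dey, Roberts and Sabato [5] formalized one such interaction, *discriminative feature feedback*. The learner supports each prediction with an earlier example. When the prediction is wrong, the teacher names a feature that separates the cluster of the new instance from the cluster of that example. With $m$ clusters, their algorithm makes at most $m^2$ mistakes, however many features there are. A principal application is to decision trees, whose leaves serve as the clusters.

This algorithm maintains a decision list that gains one literal with each mistake. A tree with a hundred leaves may thus be rendered as a list with thousands of literals, although every tree with $m$ leaves has an equivalent list with at most $m\log m$ literals. The authors close by asking whether their guarantees can be kept with a more concise model. In this paper, we determine what conciseness costs in mistakes.

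### 1.1 Concise targets versus concise learners

Once a target has been identified exactly, shortening its description is a purely computational problem. An online learner, however, has no final round, and it may never see the instances that would identify the target. The model available for inspection is the one currently in use. We therefore impose the size limit in every round. We place no limit on the learner's private memory or computation.

The obstacle we find is that the features which *explain* a distinction may differ from those which *organize* the classifier. A teacher can give correct explanations indefinitely without mentioning the tests near the root of the tree. These explanations let the learner predict well, but only with a long list. To shorten the list, it must find the unmentioned tests by trial and error.

### 1.2 Contributions

Throughout, the target is a two-label decision tree on $\{0,1\}^n$ with at most $m$ leaves, and the teacher uses a fixed separating feature for each pair of differently labeled leaves. Let $M_{\rm list}(m,n,S)$ be the best mistake bound of a deterministic learner whose models are decision lists with at most $S$ literals. Logarithms are base 2.

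**Theorem 1** *If $4m\log m\le S\le m^2/400$ and $n\ge m^3$, then*
$$M_{\rm list}(m,n,S)=n^{\Theta(m/\sqrt S)},$$
*where the implied constants are absolute.*

The result of [5] gives $M_{\rm list}(m,n,m^2)\le m^2$. Theorem 1 shows that this model size cannot be reduced by more than a constant factor, even if we accept an arbitrary polynomial mistake bound. For instance, take $n=m^3$. Any budget $S=o(m^2)$ forces superpolynomially many mistakes, and $S=m^{2-\epsilon}$, for fixed $0<\epsilon<1$, costs $\exp(\Theta(m^{\epsilon/2}\log m))$ mistakes.

Our method also applies to learners that maintain a decision tree. If the tree may have $s\ge m$ leaves, with $s$ polynomial in $m$, and $n\ge s^3$, then a deterministic learner needs $n^{\Omega(m/\log^2m)}$ mistakes (Theorem 5). For comparison, ignoring the feedback and trying every tree in turn takes $n^{O(m)}$ mistakes.

Both lower bounds depend on the teacher's freedom to choose among valid features. If the teacher always names the test at the lowest common ancestor of the two leaves, then a learner can maintain a tree with at most $m$ leaves and make $O(m^4\log n)$ mistakes (Theorem 9).

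Appendix B treats randomized learners. The lower bounds persist if instances may depend on the current model. For a sequence fixed in advance, randomization helps greatly, but concise lists still admit no mistake bound that is independent of $n$.

### 1.3 Other related work

Dasgupta and Sabato [6] showed that $\Omega(m^2)$ mistakes are necessary for general representations with $m$ clusters. They also studied imperfect teachers, and Sabato [10] improved their bounds for that setting. Bar Oz, Lechner and Sabato [2] characterized the optimal deterministic mistake bound for general teacher classes, and Iverson, Lechner and Sabato [9] studied randomization. These results do not constrain the size of the model. To our knowledge, no trade-off between size and mistakes was previously known for this feedback.

With labels alone, restricted models have long been studied through equivalence queries. Angluin [1] introduced *approximate fingerprints*, which are counterexamples that eliminate very few candidate targets. Guijarro, Lavín and Raghavan [7] proved negative results for decision trees. The closest precedent for Theorem 1 is the trade-off of Hellerstein, Kletenik, Sellie and Servedio [8] between the number and size of queries for DNF.

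Such lower bounds do not transfer to feature feedback, where a single answer can reveal a relevant variable. Our Lemma 3 uses Angluin's counting argument, with a construction that makes the explanations uninformative as well as the labels. Our algorithm follows the scheme of repeatedly eliminating a small fraction of the candidates [4, 8]. It also builds on Blum's conversion of trees into decision lists [3]. Its main new ingredient is Lemma 7.

## 2 The feedback model

Suppose a tree for recognizing plants begins by testing **aquatic**. One leaf contains aquatic plants with flowers. Another, with a different label, contains land plants without flowers. When the learner confuses them, the teacher may name either **aquatic** or **has-flowers**. Both answers separate the two leaves completely, but the second says nothing about the root.

### 2.1 Teachers and models

Let $\mathcal X=\{0,1\}^n$ and $\mathcal Y=\{0,1\}$. A *literal* is a variable or its negation, and we identify a conjunction with its set of literals. We assume, without loss of generality, that no decision tree tests a variable twice on one path. For a node $v$, let $\mathrm{path}(v)$ be the conjunction of the literals on the edges leading to $v$.

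A *teacher* consists of a decision tree with at most $m$ leaves and a table $\phi$. For any leaves $\lambda,\lambda'$ with different labels, the table specifies a literal such that
$$\phi(\lambda,\lambda')\in\mathrm{path}(\lambda),\qquad \phi(\lambda',\lambda)=\neg\phi(\lambda,\lambda').$$
We write $\phi(x,x')$ for the entry belonging to the leaves of $x$ and $x'$. This is the model of [5] with leaves as clusters, together with the convention of [6, 10] that a pair of clusters always receives the same answer. Our lower bounds also apply when more labels or less consistent teachers are allowed.

A *decision list* is a sequence of rules $C\Rightarrow y$, where $C$ is a conjunction and the last conjunction is empty. An instance receives the label of the first rule it satisfies. The *size* of a list is its total number of literal occurrences.

### 2.2 The learning protocol

The learner knows $m$ and $n$, and starts with one labeled example $(x_o,y_o)$. Figure 1 describes a round.

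> - The learner announces a model $h_t$, using only labels it has seen.
> - An instance $x_t$ is chosen.
> - The learner predicts $h_t(x_t)$ and selects any earlier instance $\widehat x_t$ with that label.
> - On a mistake, the teacher reveals the true label and $\phi(x_t,\widehat x_t)$.

Figure 1: A round of learning with an explicit model.

We define $M_{\rm tree}(m,n,s)$ in the same way as $M_{\rm list}$, except that the models are decision trees with at most $s$ leaves. For a deterministic learner, it makes no difference whether the instances are chosen adaptively or in advance.

## 3 Lower bounds for concise learners

**Theorem 2** *Let $3m\le S\le m^2/400$ and $n\ge 8S$, and put $w=\lfloor m/(20\sqrt S)\rfloor$. Then*
$$M_{\rm list}(m,n,S)\ge\left(\frac{n}{4S}\right)^w-1.$$
*This holds even for targets that have a decision list of size at most $3m$ and have no representation with fewer than $m/24$ clusters.*

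The last sentence says that the target fits within the learner's budget, and that the teacher's number of clusters is optimal up to a constant factor. The proof has two parts: a way to hide the top of a tree, and a problem that is hard for lists when the top is hidden.

### 3.1 Hiding the top of the tree

**Definition 1 (Menu)** *A menu is a collection of decision trees on a common set of variables, with some leaves marked, such that any two marked leaves with different labels are disjoint subcubes. This applies also to leaves of different trees. A model fits the menu if it gives every point of every marked leaf the label of that leaf.*

**Lemma 3** *Let $\mathcal H$ be the decision lists of size at most $S$, or the decision trees with at most $S$ leaves. Suppose that a menu has $q$ trees on $d$ variables, each with at most $g$ leaves, and that no model in $\mathcal H$ fits it. Let $1\le w\le N$ be integers with $qwg+1\le m$ and $d+qN\le n$. Then any deterministic learner using $\mathcal H$ can be forced to make at least $(N/S)^w-1$ mistakes.*

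PROOF: Write $B_j$ for the trees of the menu. Assign to each $B_j$ its own pool $Z_j$ of $N$ new variables. Any remaining variables are always set to 0.

*The teachers.* Let $A=(A_j)_j$, where $A_j\subseteq Z_j$ has size $w$. The tree $T_A$ tests these $qw$ variables one at a time, cycling through the pools. If the first variable equal to 1 belongs to $A_j$, the tree enters a fresh copy of $B_j$. If all are 0, it outputs 0. It has at most $qwg+1$ leaves.

Two disjoint subcubes fix some variable to opposite values. We can therefore choose, once and for all, a separating literal for each pair of marked leaves with different labels. Every teacher uses this literal for all copies of that pair. For other pairs it uses the test at the lowest common ancestor. Thus the answers between copies of marked leaves do not depend on $A$.

*The instances.* The initial example lies in a marked leaf of some $B_j$, with $Z_j$ set to 1 and the other pools set to 0. Every $T_A$ sends it to a copy of that leaf.

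Given $h_t$, let $Q$ be the set of variables it mentions, so that $|Q|\le S$. Fixing all variables outside the menu to 0 leaves a model in $\mathcal H$. This model errs on some point $u$ of some marked leaf $\lambda$, say in $B_j$. Let $x_t$ equal $u$ on the menu variables, 1 on $Z_j\setminus Q$, and 0 elsewhere. Since $h_t$ reads none of $Z_j\setminus Q$, its prediction differs from the label of $\lambda$.

Associate $x_t$ with $\lambda$. The learner's example $\widehat x_t$ is likewise associated with a marked leaf, of the opposite label. Respond with the label of $\lambda$ and the literal chosen for these two leaves.

*Consistency.* The tree $T_A$ sends $x_t$ to a copy of $\lambda$ unless $A_j\subseteq Q$. The fraction of choices of $A$ for which this happens is
$$\binom{|Q\cap Z_j|}{w}\Big/\binom Nw\le (S/N)^w .$$
After fewer than $(N/S)^w$ rounds, some $T_A$ therefore sends every instance to a copy of its associated leaf. That teacher produces exactly the responses given, and every round was a mistake. □

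### 3.2 A cyclic menu

Take three blocks of variables, indexed by $j\in\mathbb Z_3$. Block $j$ consists of $a_{j,1},\dots,a_{j,k}$ and $b_{j,1},\dots,b_{j,k}$. The tree $B_j$ works as follows.

- Test $a_{j+1,1},\dots,a_{j+1,k}$ in order. On finding a 1, output 0.
- If all are 0, test $a_{j,1},\dots,a_{j,k}$ in order. On finding $a_{j,i}=1$, test $b_{j,i}$ and output its value. These $2k$ leaves are marked.
- If these are also all 0, output 0.

Each tree has $3k+1$ leaves. A marked leaf of $B_j$ requires every $a_{j+1,i}$ to be 0, while a marked leaf of $B_{j+1}$ requires one of them to be 1. Any two of the three trees are consecutive modulo 3, so this is a menu.

Block $j+1$ takes precedence over block $j$, as in rock–paper–scissors. A list expresses precedence cheaply through the order of its rules, but it cannot order a cycle.

**Lemma 4** *Any decision list that fits the cyclic menu has size at least $k^2/3$.*

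PROOF: We may assume that no rule mentions a variable twice. Choose $i_0,i_1,i_2\in\{1,\dots,k\}$ and an assignment $\beta$ to the $b$-variables, all uniformly and independently. Call the six variables $a_{j,i_j},b_{j,i_j}$ *selected*. Let $P$ be the set of points in which:

- every unselected $a$-variable is 0;
- every unselected $b$-variable agrees with $\beta$;
- the three selected $a$-variables are not all equal.

Each point of $P$ has a unique *winner* $j$, satisfying $a_{j,i_j}=1$ and $a_{j+1,i_{j+1}}=0$. The point lies in a marked leaf of $B_j$, and its label is $b_{j,i_j}$.

Let $R$ be the first rule satisfied by any point of $P$. All points of $P$ that satisfy $R$ must have the same label. Let $x$ be one of them, with winner $j$.

Flipping $b_{j,i_j}$ changes the label and stays within $P$, so $R$ mentions $b_{j,i_j}$. The rule must also mention a selected variable outside block $j$. Otherwise, modify $x$ by setting $a_{j+1,i_{j+1}}=1$ and $a_{j+2,i_{j+2}}=0$, and by giving $b_{j+1,i_{j+1}}$ the value opposite to the label of $x$. The new point is in $P$ and satisfies $R$, but has the other label.

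Call a rule *critical* if it mentions a selected $b$-variable and a selected variable of another block, and all its literals on unselected $b$-variables agree with $\beta$. We have shown that there is always a critical rule.

Now fix a rule with $r$ literals, of which $p$ are on $b$-variables. There are at most $pr$ choices for the two variables. They lie in different blocks, so both are selected with probability $1/k^2$. Given the selection, at least $p-3$ literals must agree with $\beta$. Hence
$$\Pr[\text{the rule is critical}]\le\frac{pr}{k^2}\min\{1,2^{3-p}\}\le\frac{3r}{k^2}.$$
These probabilities sum to at least 1, so the rule lengths sum to at least $k^2/3$. □

**Proof of Theorem 2:** The assumptions give $m\ge1200$, $S\ge3600$ and $w\ge1$. Let $k=\lfloor\sqrt{3S}\rfloor+1$. By Lemma 4, no list of size at most $S$ fits the cyclic menu.

Apply Lemma 3 with $q=3$, $d=6k$, $g=3k+1\le6\sqrt S$ and $N=\lceil n/4\rceil\ge w$. Its conditions hold, since
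$$3wg+1\le0.9m+1\le m,\qquad 6k+3N\le12\sqrt S+\tfrac34n+3\le n.$$
This gives the mistake bound. The two properties of the targets are checked in Appendix A. □

### 3.3 Learning trees with trees

**Theorem 5** *Let $s\ge m\ge2$ and $n\ge s^3$. Put $k=\lfloor\log s\rfloor+1$ and $w=\lfloor(m-1)/(2k(k+1))\rfloor$. Then*
$$M_{\rm tree}(m,n,s)\ge n^{w/3}-1.$$

PROOF: We may assume $w\ge1$. We use the row-versus-column problem familiar from query complexity. Arrange $k^2$ variables in a square. For each row, take the tree that checks whether the row is all ones, and mark the successful leaf, with label 1. For each column, take the tree that checks whether the column is all zeros, and mark the successful leaf, with label 0. Other leaves have arbitrary labels. Every row meets every column, so this is a menu, with $q=2k$ and $g=k+1$.

A tree with at most $s<2^k$ leaves has a leaf of depth less than $k$. The path to this leaf avoids some row and some column. The leaf therefore contains a point with an all-ones row and a point with an all-zeros column, so the tree does not fit the menu.

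Let $N=\lfloor(n-k^2)/(2k)\rfloor$. Since $w\ge1$, we have $s\ge m>2k(k+1)\ge4k$. It follows that
$$N\ge\frac{n-s}{2k}\ge\frac n{4k}\ge\frac ns .$$
Thus $N\ge w$ and $N/s\ge n/s^2\ge n^{1/3}$, and Lemma 3 applies. □

## 4 A matching learning algorithm

**Theorem 6** *Let $m\ge2$ and $S\ge4m\log m$, and put $w=\lceil m\sqrt{2/S}\rceil$. Then*
$$M_{\rm list}(m,n,S)=O\!\left(m^5\log(mn)\,(2n+1)^{2w}\right).$$

The learner makes progress whenever it can obtain feedback on which the remaining teachers disagree appreciably. Its model must therefore handle the instances on which they are almost unanimous. We first show that a single tree, with a few extra rules, can do this.

### 4.1 Compressing a near-unanimous vote

Let $C_1,\dots,C_r$ be satisfiable conjunctions with labels $y_1,\dots,y_r$, such that $C_i$ and $C_j$ contain opposite literals whenever $y_i\ne y_j$. A *colored tree* is a decision tree with at most $m$ leaves, each of which has at most one color from $\{1,\dots,r\}$. A leaf $\lambda$ of color $i$ must have label $y_i$ and satisfy $C_i\subseteq\mathrm{path}(\lambda)$.

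Given a distribution on colored trees and a number $\eta\ge0$, we say that $x$ is *sure of color $i$* if it reaches a leaf of that color with probability at least $1-\eta$.

**Lemma 7** *Let $w\ge1$ be an integer with $\eta\,r\,(2n+1)^{2w}<1$. For any distribution on colored trees, there is a decision list of size at most $2m\log m+(m/w)^2$ that, for every $i$, assigns $y_i$ to every instance that is sure of color $i$.*

PROOF: *Choosing a tree.* A set $D$ of literals *blocks* color $i$ in a tree if every leaf of color $i$ has a member of $D$ on its path. Call $(D,i)$ *rare* if $|D|\le2w$ and $D$ blocks $i$ with probability at most $\eta$. There are at most $r(2n+1)^{2w}$ rare pairs. By a union bound, there is a colored tree $T$ in which $D$ fails to block $i$ for every rare pair $(D,i)$. Fix this tree.

Suppose that $x$ is sure of color $i$, that $|D|\le2w$, and that every literal of $D$ is false at $x$. In any tree where $D$ blocks $i$, the instance $x$ misses color $i$. Hence $(D,i)$ is rare. Any node that $x$ does not visit has a literal on its path that is false at $x$. We conclude:

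> (∗) If $x$ is sure of color $i$, then the leaves of color $i$ in $T$ cannot be covered by the subtrees of at most $2w$ nodes that $x$ does not visit.

*Anchors.* Call a variable *frequent* if $T$ tests it at more than $w$ nodes. There are at most $m/w$ frequent variables. Write $C_i=F_i\cup I_i$, where $F_i$ contains the literals on frequent variables and $I_i$ contains the rest. Then $|F_i|\le m/w$.

A node $v$ is an *anchor for $i$* if:

- $I_i\subseteq\mathrm{path}(v)$, and no proper ancestor of $v$ has this property;
- the subtree of $v$ has more than $w$ leaves of color $i$.

Anchors for the same color have disjoint subtrees, and each leaf has at most one color. So there are at most $m/w$ pairs $(i,v)$ with $v$ an anchor for $i$.

We claim that if $x$ is sure of color $i$, then in $T$ it either reaches a leaf of color $i$ or visits an anchor for $i$. Suppose that it does not reach color $i$. For $\ell\in I_i$, let $N_\ell$ be the set of nodes entered by an edge labeled $\ell$. There are at most $w$ such nodes, and their subtrees cover the leaves of color $i$. By (∗), $x$ visits a node of each $N_\ell$. Hence there is a first node $v$ on its path with $I_i\subseteq\mathrm{path}(v)$.

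Let $U$ be the set of leaves of color $i$ in the subtree of $v$. The instance $x$ visits none of them. Suppose that $|U|\le w$. If $v$ is the root, then $U$ contradicts (∗). Otherwise $v\in N_\ell$ for some $\ell\in I_i$. Since no variable repeats on a path, $x$ visits no other node of $N_\ell$. Then $U\cup(N_\ell\setminus\{v\})$ contradicts (∗). So $|U|>w$, and $v$ is an anchor.

*The list.* At each internal node, call the child with fewer leaves *light*, breaking ties arbitrarily. Let $L(v)$ consist of the literals on those edges of the path to $v$ that enter light children. Each such edge at least halves the number of leaves, so $|L(v)|\le\log m$.

Traverse $T$ in preorder, visiting light children first. On entering a node $v$:

- for each $i$ such that $v$ is an anchor for $i$, append the rule $L(v)\wedge F_i\Rightarrow y_i$;
- if $v$ is a leaf, then append $L(v)\Rightarrow\mathrm{label}(v)$.

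The last rule has an empty conjunction. The size of the list is at most
$$m\log m+\frac mw\left(\log m+\frac mw\right)\le2m\log m+(m/w)^2 .$$

*Correctness.* The first rule satisfied by any $x$ belongs to a node that $x$ visits. Indeed, suppose that $x$ satisfies $L(v)$ but does not visit $v$. Where their paths diverge, $x$ must take the light child. The rule of its own leaf, which it satisfies, then precedes all rules of $v$.

Now let $x$ be sure of color $i$. Since $\eta<1$, it satisfies $C_i$. Suppose its first satisfied rule is an anchor rule for color $j$. Then $x$ satisfies $F_j$, and it satisfies $I_j$ because it visits the anchor. It thus satisfies both $C_i$ and $C_j$, so $y_j=y_i$.

Otherwise, its first satisfied rule is that of its leaf. In this case it visited no anchor for $i$, since the rule of that anchor would have applied earlier. By the claim, its leaf has color $i$, and hence label $y_i$. □

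### 4.2 The algorithm

Let $[x,x',y,\ell]$ denote the set of teachers that give $x$ the label $y$, give $x'$ the label $1-y$, and have $\phi(x,x')=\ell$. Note that $[x,x',y,\ell]=[x',x,1-y,\neg\ell]$. Set
$$\delta=\frac1{2m^2(2n+1)^{2w}},\qquad\eta=m\delta .$$

The algorithm, shown in Figure 2, runs in phases. Within a phase it keeps:

- a fixed distribution $\mu$ on teachers;
- a set $E$ of earlier instances, each with its true label $y_e$;
- a literal $\psi(e,e')=\neg\psi(e',e)$ for each pair $e,e'\in E$ with different labels.

The *row* of $e$ is the vector $(\psi(e,e'))_{e'\in E,\;y_{e'}\ne y_e}$. Let $C[e]$ be the conjunction of its entries.

To build the model, we use $E$ as the set of colors. In each teacher's tree, a leaf receives color $e$ if, for $x$ in that leaf, the teacher belongs to $[x,e',y_e,\psi(e,e')]$ for every $e'\in E$ with $y_{e'}\ne y_e$. The model is the list given by Lemma 7 for $\mu$ and the labeled conjunctions $(C[e],y_e)$. We check below that the lemma applies.

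> **Start.** Predict $y_o$, with example $x_o$, until a mistake occurs on some $x_*$. Let $\psi(x_*,x_o)$ be the teacher's answer.
>
> **New phase.** Let $\mu$ be uniform on the teachers consistent with all feedback so far. Set $E=\{x_o,x_*\}$.
>
> **Each round of the phase.**
>
> - Announce the model $h$. Receive $x$, and put $y=1-h(x)$.
> - For each $e\in E$ with $y_e=h(x)$, let $p_e=\max_\ell\mu[x,e,y,\ell]$, attained at $\ell_e$.
> - Predict $h(x)$, and supply an example $e$ with the smallest $p_e$.
> - If the prediction is wrong:
>   - If this smallest value is below $1-\delta$, begin a new phase.
>   - Otherwise add $x$ to $E$, with $\psi(x,e)=\ell_e$ for every $e$ of label $h(x)$.

Figure 2: A learner with concise models.

### 4.3 Mistake bounds

The analysis rests on two invariants.

(I-1) For all $e,e'\in E$ with different labels, $\mu[e,e',y_e,\psi(e,e')]\ge1-\delta$.

(I-2) Distinct members of $E$ with the same label have different rows.

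**Lemma 8** *In every phase, both invariants hold, the model is well defined, and $|E|\le m$.*

PROOF: At the start of a phase, the invariants hold and $|E|=2\le m$. Suppose that they hold at some later point, with $|E|\le m$.

By (I-1), each $e$ satisfies $C[e]$. Conjunctions with different labels contain opposite literals, because $\psi(e,e')=\neg\psi(e',e)$. A leaf of color $e$ has label $y_e$ and has $C[e]$ on its path. By (I-2), no leaf has two colors. Finally, $\eta|E|(2n+1)^{2w}\le1/2$. So Lemma 7 applies.

Suppose now that $x$ is added, with label $y$. Invariant (I-1) is preserved by the condition for adding it. If its row equaled that of some $e\in E$ with label $y$, then a union bound over at most $m$ entries would make $x$ sure of color $e$. The model would then have predicted $y$, which it did not. Rows that were already different remain so when extended. Thus (I-2) is preserved.

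Suppose that this addition made $|E|=m+1$. There are at most $m^2$ unordered pairs in $E$, and $m^2\delta<1$, so some teacher belongs to all the sets in (I-1). For this teacher, two members of $E$ in the same leaf have the same label and the same row. By (I-2), its tree would need $m+1$ leaves, which is impossible. □

**Proof of Theorem 6:** By Lemma 8, a phase contains at most $m-2$ additions, and so at most $m-1$ mistakes. When a phase ends, all consistent teachers lie in a set $[x,e,y,\ell]$ of $\mu$-measure less than $1-\delta$. The true teacher is never eliminated. If there are $V$ teachers initially, at most $(\ln V)/\delta$ phases are therefore completed. Including the initial mistake, the total number of mistakes is at most
$$m\left(1+\frac{\ln V}{\delta}\right).\tag{1}$$

Writing trees in preorder shows that there are at most $(n+2)^{2m}$ of them. Each has at most $m^{m^2}$ tables. Hence $\ln V=O(m^2\log(mn))$, and the theorem follows. □

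**Proof of Theorem 1:** In the stated range, $m/\sqrt S\ge20$ and $n/(4S)\ge100\,n^{1/3}$. The exponent in Theorem 2 is at least $m/(40\sqrt S)$, so
$$M_{\rm list}(m,n,S)\ge n^{m/(120\sqrt S)}.$$
In Theorem 6, we have $w\le2m/\sqrt S$ and $m^5\log(mn)=n^{O(1)}$. This gives the upper bound. □

### 4.4 When can the learner stay concise?

The teachers of Section 3 avoid naming the top of the tree. Call a teacher *ancestral* if $\phi(\lambda,\lambda')$ is always the test at the lowest common ancestor of $\lambda$ and $\lambda'$, with the appropriate sign.

**Theorem 9** *Let $m,n\ge2$. If the teacher is known to be ancestral, then there is a deterministic learner that uses decision trees with at most $m$ leaves and makes $O(m^4\log n)$ mistakes.*

PROOF: Run the algorithm of Figure 2 on the ancestral teachers, with $\delta=1/(2m^2)$ and $\eta=m\delta$, but build the model as follows. By a union bound, some teacher belongs to all the sets in (I-1). Take its tree, delete every subtree that contains no member of $E$, and bypass every node left with one child. Each remaining leaf contains a member of $E$ and has that member's label.

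We claim that this tree gives label $y_e$ to every $x$ satisfying $C[e]$. Otherwise, $x$ reaches the leaf of some $e'$ with the opposite label. The lowest common ancestor of $e$ and $e'$ survives the pruning, since both its subtrees contain members of $E$. At that node, $x$ follows $e'$. So $x$ satisfies $\psi(e',e)=\neg\psi(e,e')$, which contradicts $C[e]$.

In particular, the model gives label $y_e$ to every instance that is sure of color $e$. This is the only property of the model used in Lemma 8 and in (1). An ancestral teacher is determined by its tree, so $\ln V\le2m\ln(n+2)$, and (1) is $O(m^4\log n)$. □

## 5 Conclusions and further directions

For deterministic learners, decision lists of quadratic size are necessary for a polynomial mistake bound, even when the target is a tree with a list of linear size. Below that size, in the range of Theorem 1, the exponent of the mistake bound is of order $m/\sqrt S$. Theorem 9 shows that for trees, a simple instruction to the teacher removes the obstacle: name the first point of difference.

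Our upper bounds search over all consistent teachers. Can the learner of Theorem 9 be made efficient? They also assume two labels, so that every example with the opposite label is available as an explanation on a mistake. We do not know whether Theorem 6 holds with many labels.

Finally, our lower bounds need more features than the model can mention. The trade-off when $n=O(m)$ remains open.

## A The targets of Theorem 2

*They have short lists.* Go through the variables $z$ of $A$ in the order in which $T_A$ tests them. For $z\in A_j$, write:

- $z\wedge a_{j+1,i}\Rightarrow0$, for $i=1,\dots,k$;
- $z\wedge a_{j,i}\wedge b_{j,i}\Rightarrow1$ followed by $z\wedge a_{j,i}\Rightarrow0$, for $i=1,\dots,k$;
- $z\Rightarrow0$.

End with the default label 0. This list computes $T_A$. It has one rule per leaf and at most three literals per rule, so its size is at most $3m$.

*They need many clusters.* In a representation in the sense of [5], the clusters cover $\mathcal X$, each has a single label, and a literal separates any two with different labels. Consequently, the smallest subcube containing a cluster also has a single label.

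Let $z_{j,l}$ be the $l$th variable tested from $A_j$, with the pools visited in the order $0,1,2$. For $l\le w$ and $i\le k$, let $x^{l,i}$ have
$$z_{0,l}=z_{1,l}=a_{0,i}=b_{0,i}=1$$
and all other coordinates 0. Each of these points has label 1. Consider the subcube spanned by two of them, $x^{l,i}$ and $x^{l',i'}$.

- If $i\ne i'$, it contains a point whose $b$-variables are all 0. That point has label 0.
- If $i=i'$ and $l\ne l'$, it contains a point in which $z_{1,l}$ is the only pool variable equal to 1. That point enters $B_1$ and receives label 0.

So no cluster contains two of the points. The number of clusters is at least
$$wk\ge\frac{m}{40\sqrt S}\cdot\sqrt{3S}\ge\frac m{24}.\qquad\square$$

## B Randomized learners

Suppose first that $x_t$ may depend on $h_t$. Run the adversary of Lemma 3 for $R=\lfloor\frac12(N/S)^w\rfloor$ rounds. For each outcome of the learner's coins, at least half of the teachers produce the simulated responses. By averaging, some teacher forces at least $R/2$ mistakes in expectation. Theorems 2 and 5 thus hold up to constant factors.

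If the sequence is fixed in advance, the situation changes. Once both labels have been seen, the learner can announce a uniformly random tree consistent with all labels so far, written as a list of size at most $m\log m$. Its probability of a mistake equals the fraction of trees eliminated in that round, so it makes $O(m\log n)$ mistakes in expectation. Some dependence on $n$ is nevertheless unavoidable.

**Theorem 10** *Let $3m\le S\le m^2/400$. There is a $c>0$, depending only on $S$, with the following property. For every $n\ge8S$ and every randomized learner using lists of size at most $S$, some fixed teacher and fixed sequence cause at least $c\log(n/(8S))$ mistakes in expectation.*

PROOF: Use the menu, pools and initial example from the proof of Theorem 2, but take $w=1$ and choose $A$ uniformly at random. Let $K$ be the number of pairs $(\lambda,u)$ consisting of a marked leaf and a point in it. This number depends only on $S$.

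In each round, draw such a pair uniformly, say with $\lambda$ in $B_j$, and set the menu variables to $u$. Set the variable of $A_j$ to 1 and the other two variables of $A$ to 0. Fill the rest of the pools with independent fair bits. The instance reaches a copy of $\lambda$, so the feedback is determined by the chosen leaves.

Compare this with a reference process in which all pool bits are fair and the feedback is still determined by the chosen leaves. In the reference process, $h_t$ is independent of $A$, so it mentions a variable of $A$ with probability at most $S/N$. Given $A$, the real process is the reference process conditioned on three fair bits per round. The corresponding probability in the real process is thus at most $8^{t-1}S/N$. This is at most $1/2$ in at least $\frac13\log(N/(2S))$ rounds.

Condition on $A$ and on a history for which $h_t$ mentions no variable of $A$. The pool bits that $h_t$ reads are then independent of $(\lambda,u)$. For any values of these bits, Lemma 4 shows that $h_t$ errs on at least one of the $K$ pairs. Since $N\ge n/4$, the expected number of mistakes is at least
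$$\frac1{6K}\log\frac n{8S}.$$
The teacher and the sequence were drawn independently of the learner's coins, so some fixed choice of them attains this bound. □
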